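# On the black-box complexity of the high-order forward-backward envelope with a convex regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of solving a composite problem $\min f+g$ on $\mathbb R^n$ through its high-order forward-backward envelope (HiFBE) alone. We assume that $\nabla f$ is $\nu$-Hölder with constant $L$, where $0<\nu<1$, that $g$ is convex, and that the envelope has order $1+\nu$ and one fixed parameter $\gamma\le 1/(2L)$. A randomized method may query the values and all derivatives of the envelope anywhere, but has no other access to $f$ and $g$. For sufficiently small relative accuracy, the number of queries needed to find an approximately stationary point is (i) $\exp(\Theta(n(\gamma L)^{2/(1-\nu)}))$ for general convex $g$, and (ii) $\exp(\Theta(n(\gamma L)^{2/(\nu(1-\nu))}))$ for $g=0$. These bounds hold up to factors polynomial in $n$ and the inverse relative accuracy, with constants depending only on $\nu$. The lower bounds hold for convex $\mathcal C^\infty$ instances, while the upper bounds use only values and allow nonconvex $f$. In particular, for fixed $\gamma L$, every such method needs exponentially many queries in the dimension.

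## 1 Introduction

Envelope functions allow algorithms for smooth unconstrained minimization to be used on nonsmooth problems. The prototype is the *Moreau envelope* [9]. For a composite objective $\varphi=f+g$ with $L$-smooth $f$, the same role is played by the *forward-backward envelope* (FBE) of Patrinos and Bemporad [12]; see also [15, 16]. If $f\in\mathcal C^2$, $g$ is convex and $\gamma L<1$, then FBE is continuously differentiable and has the same stationary points as $\varphi$. It can therefore be handed to a general-purpose solver, as in Liu and Pong [8].

When $\nabla f$ is only $\nu$-Hölder continuous, the natural regularization has order $p=1+\nu$. This leads to the *high-order forward-backward envelope* (HiFBE)

$$
\varphi_\gamma^p(x):=\inf_{y\in\mathbb R^n}\Big\{f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\frac1{p\gamma}\|x-y\|^p\Big\}. \tag{1.1}
$$

Kabgani and Ahookhosh [4] introduced it as a Lyapunov function for methods built on the minimizer in (1.1), the *high-order forward-backward splitting mapping* (HiFBS). In [5], they proved that HiFBE is differentiable and weakly smooth near $p$-calm points when $f$ is smooth enough and $g$ is prox-regular, and they proposed this as a basis for gradient-based algorithms. An extension to tensor models appears in [6].

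We ask how far this program can go: *can HiFBE, like FBE, be minimized as a black box?* To see the difficulty, take $g=0$ and $q=p/\nu$. Then

$$
\varphi_\gamma^p=f-\frac{\gamma^{1/\nu}}{q}\|\nabla f\|^q .
$$

A Hölder bound on $\nabla f$ does not bound $\nabla^2f$. In a thin layer, the second term can therefore cancel the slope of the first, however small $\gamma$ is. In high dimension, a thin layer around a hyperplane through the origin carries almost all the measure of the unit sphere.

The closest earlier results concern approximately convex functions. Singer and Vondrák [14], Li and Risteski [7], and Pasechnyuk-Vilensky et al. [11] proved lower bounds by hiding the minimizer of a convex function behind an adversarial error in its values. We borrow from these works the idea of an oracle that reveals nothing outside a random double cone. Their constructions do not apply to HiFBE, because the error $\varphi-\varphi_\gamma^p$ is determined by the instance. Here, hiding the minimizer requires an exact solution of a Hamilton–Jacobi equation on an unbounded region, by a convex function with a prescribed Hölder constant. To our knowledge, no oracle lower bound for HiFBE has been published.

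### 1.1 Contribution

Let $\nu\in(0,1)$, let $\nabla f$ have Hölder constant $L$, and fix $\gamma\le1/(2L)$. Let $g$ be convex, and let $M\in[0,\infty]$ bound the Hölder constant of $\nabla g$, where $M=\infty$ allows nonsmooth and extended-valued $g$. For an initial gap $\Delta$ and a stationarity tolerance $\varepsilon$, set

$$
\Lambda:=\min\{L+M,\gamma^{-1}\},\qquad \eta:=(\gamma L)^{\frac1{1-\nu}}(\gamma\Lambda)^{\frac1\nu},\qquad \mathcal N:=\Lambda^{1/\nu}\Delta\,\varepsilon^{-q}. \tag{1.2}
$$

Let $Q$ be the number of queries needed by randomized methods that see only the envelope (Definition 3). For $n\ge2$ and $\mathcal N\ge\mathcal N_0$, we prove

$$
\tfrac13\exp(c\,n\eta^2)-1\ \le\ Q\ \le\ Cn\exp(C\,n\eta^2)\,\mathcal N\log^2\mathcal N, \tag{1.3}
$$

where $c$, $C$ and $\mathcal N_0$ depend only on $\nu$.

**(i) An exponential lower bound.** The hard instances are convex and $\mathcal C^\infty$, and $g=0$ when $M=0$. Queries may be arbitrarily far away and may return derivatives of every order. Even halving the initial gap is hard (Theorem 11).

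**(ii) A matching exponent and a sharp threshold.** A method that uses only values of HiFBE attains the exponent $n\eta^2$ up to a constant factor, also for nonconvex $f$ (Theorem 16). For polynomially bounded $\mathcal N\ge\mathcal N_0$ and general convex $g$, polynomial complexity is thus possible exactly when $\gamma L=O((\log n/n)^{(1-\nu)/2})$. For $g=0$, the condition is $\gamma L=O((\log n/n)^{\nu(1-\nu)/2})$ (Corollary 17).

### 1.2 Organization

Section 2 fixes the oracle model and collects standard tools. Section 3 constructs the hard instances and proves the lower bound. Section 4 proves the upper bound and compares the result with the case $p=2$. Section 5 concludes.

## 2 Preliminaries and notation

The norm is Euclidean, and $\mathbb S^{n-1}$ is the unit sphere. The letters $c,C$, with or without indices, denote positive constants that depend only on $\nu$. Unindexed constants may change from line to line. We write $\mathcal C^{1,\nu}_L$ for the functions whose gradient is globally $\nu$-Hölder with constant $L$. Such a function satisfies the Hölderian descent lemma

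$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac Lp\|y-x\|^p. \tag{2.1}
$$

The map $J(x):=\nabla\frac1p\|x\|^p=\|x\|^{\nu-1}x$ is $\nu$-Hölder with constant $2^{1-\nu}$ [13, Theorem 6.3].

**Assumption 1 (Problem class).** Let $\nu\in(0,1)$, $p=1+\nu$, $q=p/\nu$, $n\ge2$, $L,\Delta,\varepsilon>0$, $M\in[0,\infty]$ and $0<\gamma\le1/(2L)$. The class $\mathcal P$ consists of the pairs $(f,g)$ on $\mathbb R^n$ such that:

- **(a)** $f\in\mathcal C^{1,\nu}_L$;
- **(b)** $g$ is proper, lower semicontinuous and convex, and $g\in\mathcal C^{1,\nu}_M$ if $M<\infty$;
- **(c)** $\varphi_\gamma^p(0)-\inf\varphi\le\Delta$, where $\varphi=f+g$.

We use the quantities (1.2) throughout. Note that $L\le\Lambda\le\gamma^{-1}$.

**Definition 2 (Gradient mapping).** We abbreviate $\Phi:=\varphi_\gamma^p$. Since $g$ is convex, (1.1) has a unique minimizer $T(x)$. The *residual* and the *gradient mapping* are

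$$
R(x):=x-T(x),\qquad \xi(x):=\gamma^{-1}J(R(x)).
$$

A point $x$ is *$\varepsilon$-stationary* if $\|\xi(x)\|\le\varepsilon$.

The optimality condition in (1.1) reads

$$
\xi(x)-\nabla f(x)\in\partial g(T(x)). \tag{2.2}
$$

Thus $\xi=\nabla f$ if $g=0$, and in general $\operatorname{dist}(0,\partial\varphi(T(x)))\le\frac32\|\xi(x)\|$. From (2.1) and $\gamma L\le\frac12$, we get

$$
\varphi(T(x))+\frac1{2p\gamma}\|R(x)\|^p\ \le\ \Phi(x)\ \le\ \varphi(y)+\frac2{p\gamma}\|x-y\|^p,\qquad\forall x,y\in\mathbb R^n. \tag{2.3}
$$

In particular, $\Phi\le\varphi$ and $\inf\Phi=\inf\varphi$; see also [4].

Our oracle is the most informative local oracle in the sense of Nemirovski and Yudin [10].

**Definition 3 (Envelope methods).** An *envelope method* is a randomized algorithm that knows the parameters in Assumption 1, adaptively queries points of $\mathbb R^n$, and outputs a point of $\mathbb R^n$. A query at $x$ returns the germ of $\Phi$ at $x$, which determines the value, the subdifferentials and all existing derivatives. We denote by $Q$ the least number of queries with which some envelope method outputs an $\varepsilon$-stationary point with probability at least $2/3$ on every instance in $\mathcal P$.

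We recall three standard facts.

**Fact 4 (Even functions)** [18]. A $\mathcal C^\infty$ function that is even in a variable $s$ is a $\mathcal C^\infty$ function of $s^2$ and the remaining variables.

**Fact 5 (Noncharacteristic Cauchy problem)** [3, Section 3.2]. Let $K\subset(\mathbb R/2\pi\mathbb Z)\times\mathbb R^2$ be compact, and consider the scalar equation $F(\sigma,y,V,V_\sigma,V_y)=0$, where $F$ is $\mathcal C^\infty$ near $\{(0,y,0,0,0):y\in K\}$. Suppose that $F=0$ and $\partial F/\partial V_\sigma\ne0$ at $(0,y,0,0,0)$ for all $y$ near $K$. Then there is a $\mathcal C^\infty$ solution near $\{0\}\times K$ with $V=V_\sigma=0$ at $\sigma=0$. Any two such solutions agree near $\{0\}\times K$.

This is the method of characteristics, with local solutions patched together by uniqueness.

**Fact 6 (Random unit vectors).** Let $U_1,\dots,U_N$ be independent and uniform on $\mathbb S^{n-1}$, let $a\in\mathbb S^{n-1}$, and set $\beta:=\sqrt{\log(2N)/n}$. There is an absolute constant $A\ge1$ such that:

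- **(a)** $\mathbb P(|\langle a,U_1\rangle|\ge t)\le2\exp(-nt^2/2)$ for $t\in[0,1)$;
- **(b)** $\mathbb E\max_{i,\pm}|F(\pm U_i)-\mathbb EF(U_1)|\le A\beta$ for every $1$-Lipschitz function $F$;
- **(c)** $\mu_N:=\mathbb E\max_i|\langle a,U_i\rangle|\ge\beta/A$ if $\beta\le1$.

Assertion (a) is [1, Lemma 2.2]. Assertion (b) follows from concentration on the sphere [17, Theorem 5.1.4] and the subgaussian maximal inequality. For (c), write $U_i=Z_i/\|Z_i\|$ with standard Gaussian vectors $Z_i$. Then $\max_i|\langle a,Z_i\rangle|\le\max_i\|Z_i\|\cdot\max_i|\langle a,U_i\rangle|$, and the two factors are independent. The left side has mean of order $\sqrt{\log(2N)}$, while $\mathbb E\max_i\|Z_i\|\le\sqrt n+\sqrt{2\log N}\le3\sqrt n$.

## 3 Lower complexity bound

We first construct a planar problem whose envelope is exactly radial near a line, although its minimizer lies away from that line. Rotation about a random axis then gives the hard instances in $\mathbb R^n$.

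### 3.1 A Hamilton–Jacobi equation for radial envelopes

We write $x=(t,s)\in\mathbb R^2$ and $\rho=\rho(s):=\sqrt{1+s^2}$. A third coordinate will let us treat large $|s|$ by compactness. For $X=(t,s,z)\in\mathbb R^3$, define

$$
G(X):=G_0(X)^p,\qquad G_0(X):=\|X\|-\tfrac35t .
$$

For $X\neq0$,

$$
\nabla^2G=pG_0^{\nu}\,\nabla^2\|X\|+p\nu G_0^{\nu-1}\,\nabla G_0\nabla G_0^\top .
$$

The first term is positive semidefinite with kernel $\mathbb RX$, and $\langle\nabla G_0,X\rangle=G_0>0$. By homogeneity,

$$
\|\nabla G(X)\|\le C\|X\|^\nu,\qquad c\|X\|^{\nu-1}I\preceq\nabla^2G(X)\preceq C\|X\|^{\nu-1}I. \tag{3.1}
$$

Moreover, $G(X)-\|X\|^p=t\,m(X)$, where

$$
m(X):=-\tfrac35p\int_0^1\big(\|X\|-\tfrac35\lambda t\big)^\nu\,d\lambda
$$

is $\mathcal C^\infty$ for $X\ne0$ and homogeneous of degree $\nu$.

Let $D$ denote the gradient in $(t,s)$, and identify $w\in\mathbb R^2$ with $(w,0)\in\mathbb R^3$. For parameters $\alpha\ge0$ and $b\in[0,1]$, and for $\zeta\in\mathbb R^2$, set

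$$
H(X,\zeta):=\min_{w\in\mathbb R^2}\Big\{\langle bDG(X)+\zeta,w\rangle+(1-b)\int_0^1\langle DG(X+\lambda\alpha w),w\rangle\,d\lambda+\frac1p\|w\|^p\Big\}. \tag{3.2}
$$

For $\alpha>0$, the integral equals $(G(X+\alpha w)-G(X))/\alpha$. The objective is thus strictly convex and coercive. We denote its minimizer by $P(X,\zeta)=(P_1,P_2)$.

Consider a planar instance of the form

$$
f(x)=bG(x,1)+\psi(x),\qquad g(x)=(1-b)G(x,1),\qquad\gamma=\alpha^\nu. \tag{3.3}
$$

The substitution $y=x+\alpha w$ in (1.1) gives, with $X=(x,1)$,

$$
\Phi(x)=G(X)+\psi(x)+\alpha H(X,\nabla\psi(x)),\qquad\|\xi(x)\|=\|P(X,\nabla\psi(x))\|^\nu. \tag{3.4}
$$

Problem (3.2) has two symmetries. First, $H(\lambda X,\lambda^\nu\zeta)=\lambda^pH(X,\zeta)$ and $P(\lambda X,\lambda^\nu\zeta)=\lambda P(X,\zeta)$ for $\lambda>0$. Second, $H$ is unchanged when $s$ and $\zeta_2$ both change sign. Let $\Sigma:=\{(0,s,z):s^2+z^2=1\}$.

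**Lemma 7 (Smoothness of the Hamiltonian).** The maps $H$ and $P$ extend to $\mathcal C^\infty$ functions of $(X,\zeta,\alpha,b)$ near the compact set $\Sigma\times\{0\}\times\{0\}\times[0,1]$. The extensions keep the reflection symmetry and satisfy $\nabla_\zeta H=P$. On this compact set, $P_1>0$ and $\|P\|^\nu>\frac12$.

*Proof.* On this set, the objective in (3.2) is $\langle DG(X),w\rangle+\frac1p\|w\|^p$, with $DG(X)=(-\frac35p,\,ps)$. Its minimizer is $P=-\|DG\|^{q-2}DG$. Hence $P_1>0$ and $\|P\|^\nu=\|DG\|>\frac12$.

Since $P\ne0$, the objective is jointly smooth near this minimizer, and its Hessian in $w$ is positive definite. The implicit function theorem gives a locally unique, smooth critical point for all nearby parameters. For $\alpha\ge0$ and $b\in[0,1]$, convexity makes it the minimizer. We extend $P$ and $H$ by this critical point and its value. The symmetry follows from local uniqueness, and $\nabla_\zeta H=P$ follows from criticality. ∎

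Define the radial function

$$
\overline H(X):=H\big((0,\sqrt{t^2+s^2},z),0\big).
$$

By Lemma 7 and Fact 4, it is $\mathcal C^\infty$ in $(X,\alpha,b)$ near $\Sigma\times\{0\}\times[0,1]$. By homogeneity, $|\overline H(X)|\le C\|X\|^p$ for all $X$, all small $\alpha\ge0$ and all $b\in[0,1]$. The next lemma provides a correction $\psi(t,s)=\alpha v(t/\alpha,s)$ that makes the envelope in (3.4) radial.

**Lemma 8 (Exact cancellation).** There exist $\alpha_0,\sigma_0\in(0,1)$, depending only on $\nu$, with the following property. For each $\alpha\in(0,\alpha_0]$ and $b\in[0,1]$, there is a $\mathcal C^\infty$ function $v(\tau,s)$ on $\{|\tau|<\sigma_0\rho\}$, even in $s$, such that:

- **(a)** $v=v_\tau=0$ at $\tau=0$, $v_{\tau\tau}\ge0$, and $|\partial_s^jv_{\tau\tau}|\le C\rho^{\nu-1-j}$ for $j=0,1,2$;
- **(b)** with $X=(\alpha\tau,s,1)$ and $\zeta=(v_\tau,\alpha v_s)$, we have $\|P(X,\zeta)\|^\nu\ge\frac12$ and

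$$
G(X)+\alpha v+\alpha H(X,\zeta)=\|X\|^p+\alpha\overline H(X). \tag{3.5}
$$

*Proof.* Write $(s,1)=\rho(\sin\vartheta,\cos\vartheta)$ and $\sigma=\tau/\rho$. For every smooth $V$ and every real $k$, differentiation at fixed $\tau$ gives

$$
\partial_s\big(\rho^kV(\sigma,\vartheta)\big)=\rho^{k-1}\mathcal D_kV,\qquad\mathcal D_kV:=(kV-\sigma V_\sigma)\sin\vartheta+V_\vartheta\cos\vartheta. \tag{3.6}
$$

We seek $v=\rho^pV(\sigma,\vartheta)$. Then $X=\rho Y$ with $Y:=(\alpha\sigma,\sin\vartheta,\cos\vartheta)$, and $\zeta=\rho^\nu(V_\sigma,\alpha\mathcal D_pV)$. After division by $\alpha\rho^p$, equation (3.5) becomes

$$
V+H\big(Y,(V_\sigma,\alpha\mathcal D_pV)\big)-\overline H(Y)+\sigma\,m(Y)=0. \tag{3.7}
$$

This equation makes sense for every $\vartheta\in\mathbb R/2\pi\mathbb Z$, and it is smooth through $\alpha=0$.

We apply Fact 5 with $y=(\vartheta,\alpha,b)$ and $K=(\mathbb R/2\pi\mathbb Z)\times\{0\}\times[0,1]$. At $\sigma=0$, zero data satisfy (3.7), because $H(Y,0)=\overline H(Y)$ on $\Sigma$. The derivative of the left side with respect to $V_\sigma$ is $P_1>0$ there. We obtain a solution that is jointly smooth in $(\sigma,\vartheta,\alpha,b)$ for $|\sigma|\le\sigma_0$, $|\alpha|\le\alpha_0$ and $b\in[0,1]$, with $V=V_\sigma=0$ at $\sigma=0$. The function $V(\sigma,-\vartheta)$ solves the same problem, so uniqueness lets us take $V$ even in $\vartheta$.

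For $\alpha=0$, the point $Y$ does not depend on $\sigma$. Differentiating (3.7) in $\sigma$ at $\sigma=\alpha=0$ yields

$$
P_1V_{\sigma\sigma}=-m(Y)=\tfrac35p>0 .
$$

By compactness, we may shrink $\sigma_0$ and $\alpha_0$ so that $V_{\sigma\sigma}>0$ and $\|P(Y,(V_\sigma,\alpha\mathcal D_pV))\|^\nu\ge\frac12$ throughout. Since $\rho\ge1$, homogeneity gives (b). Finally, $v_{\tau\tau}=\rho^{\nu-1}V_{\sigma\sigma}$, so (3.6) and compactness give the bounds in (a). ∎

### 3.2 Construction of the hard instances

The correction has curvature of order $1/\alpha$ across the line $t=0$. To keep the Hölder constant small, we retain this curvature only in a layer of relative width $\alpha\omega$.

**Proposition 9 (A planar instance).** There exist $c_0\in(0,1)$ and $C_1$ with the following property. For $b\in(0,1]$, $\alpha\in(0,c_0]$ and $\omega\in(0,c_0b]$, there is a function $\psi$ such that the functions $f,g$ in (3.3) are convex, $\mathcal C^\infty$ and even in $s$, and:

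- **(a)** $\nabla f$ and $\nabla g$ are $\nu$-Hölder with constants $C_1(b+\omega^{1-\nu}\alpha^{-\nu})$ and $C_1(1-b)$, respectively;
- **(b)** $\varphi(0)=1$ and $0\le\inf\varphi\le\frac9{10}$;
- **(c)** there is $\Psi:[0,\infty)\to[\frac{19}{20},\infty)$ such that $\Phi(x)=\Psi(\|x\|)$ and $\|\xi(x)\|\ge\frac12$ on the open set $\Omega:=\{(t,s):|t|<\alpha\omega\rho(s)\}$.

*Proof.* Take $c_0\le\min\{\alpha_0,\sigma_0/3\}$. Fix $\chi\in\mathcal C^\infty(\mathbb R;[0,1])$ with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. Set

$$
a(\tau,s):=\chi\Big(\frac\tau{\omega\rho}\Big)v_{\tau\tau}(\tau,s),\qquad
\psi_0(t,s):=\int_0^{t/\alpha}(t-\alpha\tau)\,a(\tau,s)\,d\tau,\qquad
\psi:=\chi\Big(\frac t\rho\Big)\psi_0,
$$

where $a$ is extended by zero. These functions are $\mathcal C^\infty$, nonnegative and even in $s$. On $\Omega$, Taylor's formula gives $\psi(t,s)=\alpha v(t/\alpha,s)$.

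The $j$-th $s$-derivative of $\chi(\tau/(\omega\rho))$ is bounded by $C\rho^{-j}$, uniformly in $\omega$. Thus $|\partial_s^ja|\le C\rho^{\nu-1-j}$ for $j\le2$. Since $a$ vanishes for $|\tau|\ge2\omega\rho$,

$$
|\partial_s^j\psi_0|\le C\omega|t|\rho^{\nu-j},\qquad|\partial_s^j\partial_t\psi_0|\le C\omega\rho^{\nu-j},\qquad0\le\partial_t^2\psi_0\le C\alpha^{-1}\rho^{\nu-1}.
$$

Let $X=(t,s,1)$. On the support of $\psi$, we have $|t|\le2\rho$ and $\rho\le\|X\|\le\sqrt5\rho$. The derivatives of $\chi(t/\rho)$ of order $j$ are $O(\rho^{-j})$. Hence every term of $\nabla^2\psi$ is $O(\omega\|X\|^{\nu-1})$, except for the nonnegative diagonal term $\chi(t/\rho)\,\partial_t^2\psi_0$. It follows that

$$
0\le\psi\le C\omega\|X\|^p,\quad\|\nabla\psi\|\le C\omega\|X\|^\nu,\quad-C\omega\|X\|^{\nu-1}I\preceq\nabla^2\psi\preceq\frac C\alpha\|X\|^{\nu-1}I. \tag{3.8}
$$

By (3.1) and $\omega\le c_0b$, the function $f$ is convex if $c_0$ is small. The function $g$ is convex by (3.1).

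(a) Let $X=(x,1)$ and $X'=(x',1)$ satisfy $\|X\|\ge\|X'\|$, and put $d:=\|x-x'\|$. If $d\ge\|X\|/2$, then (3.8) gives

$$
\|\nabla\psi(x)-\nabla\psi(x')\|\le C\omega d^\nu\le C\omega^{1-\nu}\alpha^{-\nu}d^\nu .
$$

Otherwise, every point of the segment $[X,X']$ has norm at least $\|X\|/2$, and

$$
\|\nabla\psi(x)-\nabla\psi(x')\|\le C\min\big\{\omega\|X\|^\nu,\ \alpha^{-1}\|X\|^{\nu-1}d\big\}\le C\omega^{1-\nu}\alpha^{-\nu}d^\nu .
$$

Here we bounded the minimum by the geometric mean with weights $1-\nu$ and $\nu$. The same argument with (3.1) shows that $DG(\cdot,1)$ is $\nu$-Hölder with constant $C$.

(b) We have $\varphi=G(\cdot,1)+\psi\ge0$ and $\varphi(0)=1$. Since $G_0(\frac34,0,1)=\frac45$, we get $\varphi(\frac34,0)\le\frac45+C\omega\le\frac9{10}$ for small $c_0$.

(c) On $\Omega$, (3.4) and Lemma 8 (b) give $\|\xi\|\ge\frac12$ and $\Phi(x)=\|X\|^p+\alpha\overline H(X)$. The last expression is defined for all $x$ and depends only on $\|x\|$. For small $c_0$, it is at least $(1-C\alpha)\|X\|^p\ge\frac{19}{20}$. ∎

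For $u\in\mathbb S^{n-1}$, define $\pi_u:\mathbb R^n\to\mathbb R^2$ by $\pi_u(x):=(\langle u,x\rangle,\ \|x-\langle u,x\rangle u\|)$. Note that $\|\pi_u(x)\|=\|x\|$.

**Lemma 10 (Rotation about an axis).** Let $f,g:\mathbb R^2\to\mathbb R$ be convex, $\mathcal C^\infty$ and even in $s$, with $\nu$-Hölder gradients. Then $f\circ\pi_u$ and $g\circ\pi_u$ are convex and $\mathcal C^\infty$, and their gradients have the same Hölder constants. Their envelope is $\Phi\circ\pi_u$, and their gradient mapping has norm $\|\xi\circ\pi_u\|$.

*Proof.* Smoothness follows from Fact 4. Convexity holds because $f$ and $g$ are convex and nondecreasing in $s\ge0$.

Write $x=tu+sw$ and $x'=t'u+s'w'$ with $s,s'\ge0$ and unit vectors $w,w'\perp u$. Then $\nabla(f\circ\pi_u)(x)=f_t(t,s)u+f_s(t,s)w$. Let $L'$ be the planar Hölder constant, and consider the inequality

$$
\|\nabla(f\circ\pi_u)(x)-\nabla(f\circ\pi_u)(x')\|^2\le L'^2\big(\|x-x'\|^2\big)^\nu .
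$$

For fixed $t,s,t',s'$, the left side is affine in $\langle w,w'\rangle\in[-1,1]$, and the right side is concave. At $\langle w,w'\rangle=\pm1$, this is the planar inequality for the points $(t,s)$ and $(t',\pm s')$. It therefore holds throughout. The same applies to $g$.

Finally, problem (1.1) at $x$ is invariant under reflection in $\operatorname{span}\{u,w\}$. Its unique minimizer lies in that plane, where the problem coincides with the planar one. ∎

### 3.3 Lower bound for envelope methods

**Theorem 11 (Lower bound).** Under Assumption 1, there exist $c>0$ and $\mathcal N_0\ge2$, depending only on $\nu$, such that the following holds whenever $\mathcal N\ge\mathcal N_0$. There is a family $\{(f_u,g_u)\}_{u\in\mathbb S^{n-1}}\subset\mathcal P$ of convex $\mathcal C^\infty$ functions, with $g_u=0$ if $M=0$, such that for uniformly random $u$, the output $\widehat x$ of any envelope method with $k$ queries satisfies

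$$
\|\xi(\widehat x)\|>\varepsilon\qquad\text{and}\qquad\Phi(\widehat x)-\inf\varphi\ge\tfrac12\big(\varphi(0)-\inf\varphi\big) \tag{3.9}
$$

with probability at least $1-2(k+1)\exp(-cn\eta^2)$. In particular, $Q\ge\frac13\exp(cn\eta^2)-1$.

*Proof.* Let $c_1:=\min\{c_0,1/(2C_1)\}$, and define $b,\alpha,\omega,B$ by

$$
b=\frac L\Lambda,\qquad\alpha^\nu=c_1\gamma\Lambda,\qquad\omega^{1-\nu}=c_1\gamma L,\qquad B^p=\frac\Delta{c_1\Lambda}.
$$

Since $\gamma\Lambda\le1$, we have $\alpha\le\alpha^\nu\le c_0$ and $\omega\le\omega^{1-\nu}\le c_0b$. Take $f,g$ from Proposition 9 and set

$$
f_u(x):=\Delta\, f(\pi_u(x)/B),\qquad g_u(x):=\Delta\, g(\pi_u(x)/B).
$$

This scaling multiplies the Hölder constants by $\Delta/B^p=c_1\Lambda$. Since $\omega^{1-\nu}\alpha^{-\nu}=b$, Lemma 10 shows that the constants of $\nabla f_u$ and $\nabla g_u$ are at most

$$
2c_1C_1L\le L\qquad\text{and}\qquad c_1C_1(\Lambda-L)\le M .
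$$

If $M=0$, then $b=1$ and $g_u=0$. Proposition 9 (b) and $\Phi\le\varphi$ give Assumption 1 (c). Thus $(f_u,g_u)\in\mathcal P$.

Under the same scaling, the parameter $\gamma$ corresponds to the planar parameter $\gamma\Delta/B^p=\alpha^\nu$, and the gradient mapping is multiplied by $\Delta/B=(c_1^{1/\nu}\mathcal N)^{1/q}\varepsilon$. Choose $\mathcal N_0:=3^qc_1^{-1/\nu}$, so that $\Delta/B\ge3\varepsilon$. On the open set $\Omega_u:=\{x:\pi_u(x)/B\in\Omega\}$, the envelope equals

$$
\Phi_0(x):=\Delta\,\Psi(\|x\|/B),
$$

which does not depend on $u$. By Proposition 9 (b) and (c), every point of $\Omega_u$ satisfies (3.9).

Fix $x\in\mathbb R^n$ and put $t=\langle u,x\rangle$. If $x\notin\Omega_u$, then $t^2\ge(\alpha\omega)^2(B^2+\|x\|^2-t^2)$. This forces $x\ne0$ and $|t|\ge\alpha\omega\|x\|/\sqrt2$. Since $\alpha\omega=c_1^{1/(\nu(1-\nu))}\eta$, Fact 6 (a) gives

$$
\mathbb P_u(x\notin\Omega_u)\le2\exp(-n\alpha^2\omega^2/4)=2\exp(-cn\eta^2).
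$$

Now fix the random seed of the method, and answer its queries with the germs of $\Phi_0$. This produces $k$ queries and one output, all independent of $u$. With probability at least $1-2(k+1)\exp(-cn\eta^2)$, all these points lie in $\Omega_u$. In that case, by induction on the queries, the run on $(f_u,g_u)$ is identical and (3.9) holds. Averaging over the seed proves the first claim. A method that succeeds with probability $2/3$ must therefore satisfy $2(k+1)\exp(-cn\eta^2)\ge2/3$. ∎

**Remark 12 (Relation to the local theory).** The hard instances meet the hypotheses of [5, Section 4] after translation and normalization. Indeed, $f_u$ is $\mathcal C^\infty$, $g_u$ is convex and hence prox-regular, and the minimizer is $p$-calm. The envelope is therefore weakly smooth near the minimizer. It is also $\mathcal C^1$ on all of $\mathbb R^n$ by the differentiability criterion in [5], since $T$ is single-valued and, by Lemma 13 below, continuous. Theorem 11 shows that these properties do not yield an efficient black-box method from a general starting point.

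## 4 Upper complexity bound

We now show that the exponent $n\eta^2$ is optimal up to a constant factor. Throughout this section, $(f,g)\in\mathcal P$ is arbitrary, so $f$ may be nonconvex and $\Phi$ may be nondifferentiable.

### 4.1 Approximate linearity of HiFBE

The first assertion below uses a monotonicity argument of the kind employed in [5, Section 4].

**Lemma 13 (Gradient mapping and upper model).** For all $x,x',h\in\mathbb R^n$:

- **(a)** $\|\xi(x)-\xi(x')\|\le C\Lambda\|x-x'\|^\nu$;
- **(b)** $\Phi(x+h)\le\Phi(x)+\langle\xi(x),h\rangle+3\Lambda\|h\|^p+L\|R(x)\|\,\|h\|^\nu$.

*Proof.* (a) Put $h=x-x'$, $d=R(x)-R(x')$ and $\zeta=\xi(x)-\xi(x')$. We may assume $d\neq0$. For $y\ne0$, we have $\nu\|y\|^{\nu-1}I\preceq\nabla J(y)\preceq\|y\|^{\nu-1}I$. Integration along $[R(x'),R(x)]$, where any singularity is integrable, gives $\langle\zeta,d\rangle\ge\nu\|\zeta\|\|d\|$.

By (2.2) and the monotonicity of $\partial g$, we have $\langle\zeta-\nabla f(x)+\nabla f(x'),h-d\rangle\ge0$. Hence

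$$
\nu\|\zeta\|\|d\|\le\|\zeta\|\|h\|+L\|h\|^\nu(\|h\|+\|d\|).
$$

If $\|d\|>\frac2\nu\|h\|$, this yields $\|\zeta\|\le\frac4\nu L\|h\|^\nu$. Otherwise, the Hölder continuity of $J$ gives $\|\zeta\|\le C\gamma^{-1}\|h\|^\nu$. In this second case, if $M<\infty$, then (2.2) also gives

$$
\|\zeta\|\le L\|h\|^\nu+M\|h-d\|^\nu\le C(L+M)\|h\|^\nu .
$$

In all cases, $\|\zeta\|\le C\Lambda\|h\|^\nu$.

(b) Let $y=T(x)$, $R=R(x)$ and $\Gamma:=-\langle\nabla f(x+h)-\nabla f(x),R\rangle\le L\|R\|\|h\|^\nu$. Using $y$ as a test point in (1.1) at $x+h$, we obtain

$$
\Phi(x+h)-\Phi(x)\le\big[f(x+h)-f(x)-\langle\nabla f(x+h),h\rangle\big]+\frac{\|R+h\|^p-\|R\|^p}{p\gamma}+\Gamma .
$$

By (2.1), applied to $f$ and to $\frac1p\|\cdot\|^p$, the right side is at most $\langle\xi(x),h\rangle+3\gamma^{-1}\|h\|^p+\Gamma$. If $M<\infty$, the test point $y+h$ and (2.2) give

$$
\Phi(x+h)-\Phi(x)\le f(x+h)-f(x)+g(y+h)-g(y)+\Gamma\le\langle\xi(x),h\rangle+(L+M)\|h\|^p+\Gamma .
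$$

The smaller of the two bounds proves (b). ∎

On a ball of suitable radius, HiFBE is thus linear up to a small Lipschitz term and a relative error of order $\eta$.

**Lemma 14 (Approximate linearity).** Let $\delta:=1/(16A^2)$, with $A$ from Fact 6. There exist $\kappa\in(0,1)$ and $C_0\ge1$, depending only on $\nu$, with the following property. If $0<S\le\|\xi(x)\|\le2S$ and $r:=\kappa(S/\Lambda)^{1/\nu}$, then

$$
E(U):=\frac{\Phi(x+rU)-\Phi(x)-r\langle\xi(x),U\rangle}{r\|\xi(x)\|}
$$

satisfies $|E(U)-E(U')|\le\delta\|U-U'\|+C_0\eta$ whenever $\|U\|,\|U'\|\le1$.

*Proof.* Let $z=x+rU'$ and $\lambda=\|U-U'\|\le2$. Since $\Lambda r^\nu=\kappa^\nu S$, Lemma 13 (a) gives $\|\xi(z)-\xi(x)\|\le C\kappa^\nu S$. Consequently,

$$
\|R(z)\|=(\gamma\|\xi(z)\|)^{1/\nu}\le C(\gamma\Lambda)^{1/\nu}r/\kappa .
$$

Apply Lemma 13 (b) at $z$ with $h=r(U-U')$. Using $(L/\Lambda)(\gamma\Lambda)^{1/\nu}=\eta^{1-\nu}$, we get

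$$
E(U)-E(U')\le C\kappa^\nu\lambda+C(\eta/\kappa)^{1-\nu}\lambda^\nu,
$$

with $C$ independent of $\kappa$. Moreover,

$$
(\eta/\kappa)^{1-\nu}\lambda^\nu=(\kappa\lambda)^\nu\big(\kappa^{-1/(1-\nu)}\eta\big)^{1-\nu}\le\kappa\lambda+\kappa^{-1/(1-\nu)}\eta .
$$

Choose $\kappa$ so that $C(\kappa^\nu+\kappa)\le\delta$, and exchange $U$ and $U'$ to obtain the two-sided bound. ∎

### 4.2 Descent from values of HiFBE

The best of $N$ random directions has correlation of order $\sqrt{\log N/n}$ with $-\xi(x)$. This exceeds the error in Lemma 14 once $\log N$ is a large multiple of $n\eta^2$. Averaging $O(n)$ such winners then gives a descent direction. Selection followed by averaging is a familiar device from evolution strategies [2].

**Proposition 15 (A descent step).** There is a randomized procedure that, given $x$ and $S>0$, uses at most $Cn\exp(Cn\eta^2)$ values of $\Phi$ and returns a point $x^+$. If $S\le\|\xi(x)\|\le2S$, then with probability at least $\frac12$,

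$$
\Phi(x^+)\le\Phi(x)-c_2\Lambda^{-1/\nu}S^q, \tag{4.1}
$$

where $c_2\in(0,1)$ depends only on $\nu$.

*Proof.* Let $\eta_0:=1/(16AC_0)$.

*Case 1: $\eta\le\eta_0$.* Take $r$ and $E$ from Lemma 14, and set $N:=\lceil\exp((8AC_0\eta)^2n)\rceil$. Then $\log(2N)\le\log4+n/4\le n$. In the notation of Fact 6, we therefore have $8AC_0\eta\le\beta\le1$ and $\mu_N\ge\beta/A$.

Draw $U_1,\dots,U_N$ independently and uniformly from $\mathbb S^{n-1}$. Let $W$ minimize $\Phi(x+r\,\cdot)$ among the $2N$ vectors $\pm U_i$. With $a:=-\xi(x)/\|\xi(x)\|$,

$$
\Phi(x+rU)=\Phi(x)+r\|\xi(x)\|\big(E(U)-\langle a,U\rangle\big). \tag{4.2}
$$

If $W^*$ maximizes $\langle a,\cdot\rangle$ among the same vectors, then

$$
\langle a,W\rangle\ge\langle a,W^*\rangle-\big(E(W^*)-E(W)\big).
$$

The function $\widetilde E(U):=\inf_{\|U'\|\le1}\{E(U')+\delta\|U-U'\|\}$ is $\delta$-Lipschitz. By Lemma 14, it satisfies $E-C_0\eta\le\widetilde E\le E$ on the unit ball. Fact 6 (b) now gives

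$$
\mathbb E\big[E(W^*)-E(W)\big]\le C_0\eta+2\delta A\beta\le\frac\beta{4A}\le\frac{\mu_N}4 .
$$

Thus $\langle a,\mathbb EW\rangle\ge\frac34\mu_N$. Also $\|\mathbb EW\|\le\mu_N$, because $\langle a',W\rangle\le\max_i|\langle a',U_i\rangle|$ for every unit vector $a'$.

Let $\overline W$ be the average of $k:=\lceil200A^2n\rceil$ independent copies of $W$. Then $\mathbb E\|\overline W-\mathbb EW\|^2\le1/k$, while $\mu_N^2\ge\log2/(A^2n)$. By Chebyshev's inequality, $\|\overline W-\mathbb EW\|\le\mu_N/8$ with probability at least $\frac12$. On this event,

$$
\langle a,\overline W\rangle\ge\tfrac58\mu_N,\qquad\|\overline W\|\le\tfrac98\mu_N .
$$

Return $x^+:=x+r\overline W/\|\overline W\|$, or $x^+:=x$ if $\overline W=0$. Since $E(0)=0$, we have $|E|\le\delta+C_0\eta\le\frac18$ on the unit ball. On the above event, (4.2) gives

$$
\Phi(x^+)\le\Phi(x)-\big(\tfrac59-\tfrac18\big)rS\le\Phi(x)-\tfrac\kappa4\Lambda^{-1/\nu}S^q .
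$$

The procedure uses $2Nk$ values.

*Case 2: $\eta>\eta_0$.* Put $d:=(\gamma S)^{1/\nu}$, so that $d\le\|R(x)\|\le2^{1/\nu}d$. Query a $(d/8)$-net of the closed ball of radius $2^{1/\nu}d$ about $x$, and return its best point. The net can be chosen with at most $C^n\le\exp(Cn\eta^2)$ points. One of them lies within $d/8$ of $T(x)$, so (2.3) gives

$$
\Phi(x^+)\le\varphi(T(x))+\frac{d^p}{4p\gamma}\le\Phi(x)-\frac{d^p}{4p\gamma}=\Phi(x)-\frac{\gamma^{1/\nu}S^q}{4p}.
$$

Since $\gamma^{1/\nu}\ge\eta\Lambda^{-1/\nu}\ge\eta_0\Lambda^{-1/\nu}$, inequality (4.1) follows. ∎

**Theorem 16 (Upper bound).** Under Assumption 1, if $\mathcal N\ge2$, then

$$
Q\le Cn\exp(Cn\eta^2)\,\mathcal N\log^2\mathcal N .
$$

This bound is attained by a method that uses only values of $\Phi$.

*Proof.* Suppose that $\Phi(x)\le\Phi(0)$ and $\xi(x)\ne0$. Proposition 15 with $S=\|\xi(x)\|$, together with $\inf\Phi=\inf\varphi$, shows that $c_2\Lambda^{-1/\nu}\|\xi(x)\|^q\le\Delta$. Hence

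$$
\|\xi(x)\|\le S_{\max}:=(\mathcal N/c_2)^{1/q}\varepsilon .
$$

Let $I:=\lfloor\mathcal N/c_2\rfloor+1$ and start at $x=0$. In each round, run the procedure of Proposition 15 independently $\lceil\log_2(3I)\rceil$ times for every scale $S=2^j\varepsilon\le S_{\max}$, $j\ge0$. If the best returned point decreases $\Phi$ by at least $c_2\Lambda^{-1/\nu}\varepsilon^q=c_2\Delta/\mathcal N$, move to it. Otherwise, stop and output $x$.

The total decrease is at most $\Delta$, so there are at most $I$ rounds. If $\|\xi(x)\|>\varepsilon$ in some round, then one of the scales satisfies $S\le\|\xi(x)\|\le2S$, and the method stops in that round with conditional probability at most $1/(3I)$. The output is therefore $\varepsilon$-stationary with probability at least $2/3$. The number of calls to the procedure is at most $C\mathcal N\log^2\mathcal N$. ∎

Theorems 11 and 16 prove (1.3) and give the following threshold.

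**Corollary 17 (Sharp threshold for $\gamma$).** Fix $\nu\in(0,1)$, and let the other parameters of Assumption 1 vary with $n$ so that $\mathcal N_0\le\mathcal N\le n^{O(1)}$. Then $Q\le n^{O(1)}$ if and only if $n\eta^2=O(\log n)$. In particular:

- **(a)** for general convex $g$, this holds if and only if $\gamma L=O\big((\log n/n)^{(1-\nu)/2}\big)$;
- **(b)** for $g=0$, this holds if and only if $\gamma L=O\big((\log n/n)^{\nu(1-\nu)/2}\big)$.

*Proof.* The equivalence follows from (1.3). For $M=\infty$, we have $\eta=(\gamma L)^{1/(1-\nu)}$. For $M=0$, we have $\eta=(\gamma L)^{1/(\nu(1-\nu))}$, and the hard instances have $g=0$. ∎

**Remark 18 (The classical envelope).** The dependence on the dimension disappears for $p=2$. Let $\nu=1$, $f\in\mathcal C^2\cap\mathcal C^{1,1}_L$, $g$ convex and $\gamma L\le\frac14$. Then $\nabla\Phi=(I-\gamma\nabla^2f)\xi$ by [15, Theorem 2.6], so $\|\nabla\Phi-\xi\|\le\frac14\|\xi\|$. The proof of Lemma 13 (b) remains valid, and $L\|R\|\le\frac14\|\xi\|$. For $h=-\nabla\Phi(x)/(20\Lambda)$, it gives

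$$
\Phi(x+h)-\Phi(x)\le\frac{\|\xi(x)\|^2}{20\Lambda}\Big(-\frac34+\frac{15}{64}+\frac5{16}\Big)\le-\frac{\|\xi(x)\|^2}{100\Lambda}.
$$

Gradient descent on FBE therefore finds an $\varepsilon$-stationary point with $O(1+\mathcal N)$ queries in every dimension.

**Remark 19 (Scope of the lower bound).** Both restrictions in the oracle model are needed.

First, a method that sees $T(x)$ escapes the bound. By (2.3), the iteration $x^{k+1}=T(x^k)$ started at $0$ reaches an $\varepsilon$-stationary point within $2p\Delta\gamma^{-1/\nu}\varepsilon^{-q}$ steps on every instance in $\mathcal P$. Theorem 11 thus does not limit the algorithms of [4] or the scaled gradient scheme discussed in [5], which use HiFBS. It shows that, for fixed $\gamma L$, replacing HiFBS by values and derivatives of the envelope has an exponential cost.

Second, $\gamma$ must be fixed. For $g=0$, the values of two envelopes with different parameters at $x$ already determine $f(x)$.

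## 5 Conclusion

For $p\in(1,2)$, convex $g$, a fixed $\gamma\le1/(2L)$ and sufficiently small relative accuracy, we showed that the black-box complexity of HiFBE is $\exp(\Theta(n\eta^2))$ up to polynomial factors. The same quantity $\eta$ measures the width of the layer in which a convex instance can hide its minimizer and the error in the approximate linearity of any envelope in the class. Polynomial query complexity therefore requires $\gamma L$ to decrease with the dimension, at the rates given in Corollary 17.

The constants in the two exponents are not matched, and we do not claim that the polynomial factor in Theorem 16 is optimal. The lower bound applies to any larger class that admits nonconvex $g$, but our upper bound uses convexity of $g$. The correct exponent for nonconvex regularizers remains open.
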